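# An information criterion for categorical data whose Akaike penalty is correct to all orders

Claude

*Autonomous unpublished manuscript*

For multinomial data with positive cell probabilities, we ask which discrepancies have a bias proportional to the number $q$ of parameters beyond the first order. In the modified log-likelihood ratio statistic, the logarithms of the counts are replaced by harmonic numbers. For every log-linear model fitted by maximum likelihood, true or false, the bias of the resulting statistic is shown to be $-2q$ up to an exponentially small error. For decomposable models, the error is at most a constant times $n^4e^{-m}$, where $n$ is the sample size and $m\ge1$ is the smallest expected count. With five or more categories, this statistic is essentially the only smooth cellwise additive discrepancy whose bias is proportional to $q$ to all orders in all log-linear models with offsets. No phi-divergence achieves this beyond the first order. When only true log-linear models are considered, the phi-divergences achieving it to the second order are determined.

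Keywords: phi-divergence; log-linear model; harmonic number; model misspecification; Stein's identity.

## 1. Introduction

Most information criteria add to a measure of fit a penalty that removes its bias as an estimator of a risk. The penalty $2q$ of the Akaike information criterion (AIC; Akaike, 1973) is a first-order approximation for a true model. False models require the penalty of Takeuchi (1976), and small samples require further corrections (Sugiura, 1978; for generalized linear models, see Imori, Yanagihara & Wakaki, 2014). The Mallows (1973) $C_p$ with known variance is an exception: counting parameters is exact for every linear model, whether or not it is true.

For data with $K$ categories, Ogasawara (2017, 2018) defined a criterion for each $\phi$-divergence and expanded its bias in a true model as $-2q+n^{-1}b_\Delta+O(n^{-2})$. Since $b_\Delta$ is complicated, he approximated it by $q/(K-1)$ times its value in the saturated model, on numerical grounds. This suggests reversing the problem. Can the discrepancy be chosen so that its bias really is proportional to $q$, and to what order?

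The closest earlier result concerns continuous data. Using the identities of Hudson (1978) and Stein (1981), Deledalle (2017, Theorem 4.1) obtained an unbiased estimator, up to a constant, of the reversed Kullback-Leibler risk in continuous exponential families. Its penalty is the trace of the Jacobian of the fitted means. He noted that the discrete identity does not give such an estimator. For Poisson kernel smoothing, a consistent estimator was given by Hannig and Lee (2006). The usual Kullback-Leibler risk for counts can be estimated by refitting the model with one count removed from each cell in turn (Deledalle, 2017, Theorem 4.2; Bigot & Deledalle, 2020), which is not a count of parameters.

It will be shown that the continuous identity holds for multinomial counts up to an exponentially small error, provided that harmonic numbers take the place of logarithms and the estimator is analytic. This gives an analogue of the $C_p$ for log-linear models (Section 2). A converse will be shown in Section 3, where the $\phi$-divergences for which Ogasawara's approximation is exact in true log-linear models are also found. Exact biases are illustrated in Section 4. The proofs are in the appendix.

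## 2. The bias of the harmonic statistic

Let $\mathbf X=n\mathbf p$ be multinomial with positive probabilities $\boldsymbol\tau=(\tau_1,\dots,\tau_K)'$, and let $\mathbf p^*$ be an independent copy of $\mathbf p$. Define $m=n\min_k\tau_k$. Following Ogasawara (2017), the bias of a discrepancy $C$ for the fitted probabilities $\hat{\boldsymbol\pi}=\hat{\boldsymbol\pi}(\mathbf p)$ is

$$B=\mathrm E\,C(\mathbf p,\hat{\boldsymbol\pi})-\mathrm{EE}^*C(\mathbf p^*,\hat{\boldsymbol\pi}).\tag{2.1}$$

A log-linear model with $q\ge1$ parameters is

$$\pi_k(\boldsymbol\theta)\propto w_k\exp(\mathbf a_k'\boldsymbol\theta)\quad(k=1,\dots,K),\tag{2.2}$$

where the offsets $w_k>0$ are known, $\mathbf A=(\mathbf a_1,\dots,\mathbf a_K)'$, and $(\mathbf 1,\mathbf A)$ has rank $q+1$. It is always fitted by the maximum likelihood estimator (MLE), which is the unique point in the closure of the model with $\mathbf A'\hat{\boldsymbol\pi}=\mathbf A'\mathbf p$ (Barndorff-Nielsen, 1978, Chapter 9). The model need not contain $\boldsymbol\tau$. Put

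$$\boldsymbol\pi_0=\hat{\boldsymbol\pi}(\boldsymbol\tau),\qquad\kappa=\max_k(\tau_k/\pi_{0k})\ge1 .$$

The elements of $\boldsymbol\pi_0$ are positive, and $\kappa=1$ for a true model.

The power divergence with $\lambda=-1$ is the modified log-likelihood ratio statistic $GM^2=2n\sum_k\hat\pi_k\ln(\hat\pi_k/p_k)$. Let $H(j)=1+1/2+\dots+1/j$ with $H(0)=0$. We define the harmonic statistic and the harmonic information criterion (HIC) by

$$\hat C_H=2n\sum_{k=1}^K\hat\pi_k\{\ln\hat\pi_k+H(n)-H(X_k)\},\qquad \mathrm{HIC}=\hat C_H+2q,\tag{2.3}$$

with $0\ln0=0$. Both are finite when cells are empty. The bias (2.1) of $\hat C_H$ is denoted by $B_H$.

From $H(j)=\int_0^1\{1-(1-s)^j\}s^{-1}ds$, we have the classical identity (see e.g., Mesner, 2025, Proposition II.2)

$$\mathrm E\{H(n)-H(X_k)\}=-\ln\tau_k-\epsilon_k,\qquad 0\le\epsilon_k=\int_{\tau_k}^1\frac{(1-s)^n}{s}\,ds\le\frac{e^{-m}}{m}.\tag{2.4}$$

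So, when $m\ge1$, the second term of (2.1) for $\hat C_H$ is within $2ne^{-m}$ of the reversed Kullback-Leibler risk

$$R=2n\,\mathrm E\sum_{k=1}^K\hat\pi_k\ln(\hat\pi_k/\tau_k).\tag{2.5}$$

In the following, $\lesssim$ denotes an inequality up to an absolute constant factor.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every log-linear model and all $n$ and $\boldsymbol\tau$ with $m\ge1$,*

$$|B_H+2q|\lesssim n^3\,5^q\exp(-cm/\kappa^2).\tag{2.6}$$

*The same bound holds for $|\mathrm E(\mathrm{HIC})-R|$.*

For a fixed model and fixed $\boldsymbol\tau$, all the terms in $n^{-1},n^{-2},\dots$ of the bias therefore vanish. No Takeuchi correction is needed for false models. For the decomposable models of contingency tables (Lauritzen, 1996, Chapter 4), the factors $5^q$ and $\kappa$ can be removed and the exponent is sharp.

**Theorem 2.** *For every decomposable model, true or false, and all $n$ and $\boldsymbol\tau$ with $m\ge1$,*

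$$|B_H+2q|\lesssim n^4e^{-m}.\tag{2.7}$$

*The same bound holds for $|\mathrm E(\mathrm{HIC})-R|$. For no $\delta>0$ can $e^{-m}$ be replaced by $e^{-(1+\delta)m}$, even with a larger power of $n$.*

Thus expected counts of at least $5\ln n$ give an error $\lesssim1/n$, whatever the number of parameters. For other models and estimators, $q$ is replaced by the trace of the Jacobian along the simplex,

$$\hat q=\sum_{k=1}^{K-1}D_k,\qquad D_k=\Big(\frac{\partial}{\partial p_k}-\frac{\partial}{\partial p_K}\Big)\hat\pi_k .\tag{2.8}$$

**Theorem 3.** *Fix $\boldsymbol\tau$ and a map $\hat{\boldsymbol\pi}(\cdot)$ of the simplex into itself which is real analytic near $\boldsymbol\tau$. Let $\hat q$ be given by (2.8) in a neighborhood of $\boldsymbol\tau$, and let $|\hat q|\le n$ elsewhere. Then $\mathrm E(\hat C_H+2\hat q)-R=O(e^{-c'n})$ for some $c'>0$.*

For the MLE in a curved model, differentiating the likelihood equations gives $\hat q=\mathrm{tr}(\hat{\mathbf J}^{-1}\hat{\mathbf I})$. Here $\hat{\mathbf J}$, assumed nonsingular, and $\hat{\mathbf I}$ are the observed and expected information matrices per observation at the estimate.

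## 3. Discrepancies whose bias is proportional to the number of parameters

Consider the cellwise additive discrepancies

$$C(\mathbf p,\boldsymbol\pi)=2n\sum_{j=0}^rn^{-j}\sum_{k=1}^Kd_j(p_k,\pi_k),\tag{3.1}$$

where the $d_j$ are smooth on $(0,1)^2$. A $\phi$-divergence is the case $d_0(x,y)=y\phi(x/y)$ with the other $d_j$ zero. We take $\phi$ smooth with $\phi(1)=0$ and $\phi''(1)=1$.

These discrepancies may be undefined at empty cells. In this section, the expectations in (2.1) are therefore conditional on $\mathbf p$ and $\mathbf p^*$ lying in a small fixed neighborhood of $\boldsymbol\tau$. This changes $B_H$ by an exponentially small amount.

Define $h_j$ by the asymptotic series $H(nx)\sim\gamma+\ln n+\sum_{j\ge0}n^{-j}h_j(x)$, where $\gamma$ is Euler's constant. That is,

$$h_0=\ln x,\quad h_1=\frac1{2x},\quad h_2=-\frac1{12x^2},\ \dots$$

**Theorem 4.** *Fix $K\ge5$ and $r\ge0$. For the discrepancy (3.1), the following are equivalent.*

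*(i) For every positive $\boldsymbol\tau$, the biases of any two models (2.2) with $q=1$ differ by $o(n^{-r})$.*

*(ii) There are constants $c_0,\dots,c_r$ such that $B=-2q\sum_{j=0}^rc_jn^{-j}+O(n^{-r-1})$ for every positive $\boldsymbol\tau$ and every model (2.2).*

*(iii) There are constants $c_0,\dots,c_r$ and functions $u_j,v_j$ such that*

$$d_j(x,y)=-y\sum_{i=0}^jc_ih_{j-i}(x)+u_j(x)+v_j(y)\quad(j=0,\dots,r).\tag{3.2}$$

Functions of a single argument do not affect the bias. Apart from these, (3.2) is the expansion of $\hat C_H$ multiplied by the scale factor $\sum_ic_in^{-i}$. Note that (i) allows the common bias to depend on the unknown $\boldsymbol\tau$, as Ogasawara's approximation does. Even this freedom gives no other solution.

**Corollary 1.** *Let $K\ge5$. The only $\phi$-divergence with $B=-2q+o(1)$ for every positive $\boldsymbol\tau$ and every model (2.2) is $GM^2$. No $\phi$-divergence satisfies (i) with $r=1$.*

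The necessity in Theorem 4 uses false models. When only true models are considered, some $\phi$-divergences go one order further.

**Theorem 5.** *Fix $K\ge3$. The relation*

$$b_\Delta=\frac{q}{K-1}\,b_\Delta(\text{saturated model})\tag{3.3}$$

*holds for every positive $\boldsymbol\tau$ and every model (2.2) containing $\boldsymbol\tau$ if and only if*

$$\phi^{(3)}(1)=-2\quad\text{and}\quad\phi^{(4)}(1)=5.\tag{3.4}$$

*In this case $b_\Delta=-q$, so that $B=-2q-q/n+O(n^{-2})$.*

No power divergence satisfies (3.4), since $\phi^{(3)}(1)=-2$ forces $\lambda=-1$ and $\phi^{(4)}(1)=6$. A bounded divergence satisfying it is given by

$$\phi_*(x)=\frac{2(x-1)^2(x+2)}{3(x+1)^2},\qquad\phi_*''(x)=\Big(\frac2{x+1}\Big)^4>0.\tag{3.5}$$

## 4. Numerical illustrations with exact biases

For some models $B_H=-2\sum_k\mathrm{cov}\{n\hat\pi_k,H(X_k)\}$ has a closed form. Covariances with sums of counts are obtained by differentiating $\mathrm EH(X_k)$ under exponential tilting of $\boldsymbol\tau$. By (2.4), its derivative with respect to $\ln\tau_k$ is $1-(1-\tau_k)^n$.

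First, suppose that the cells are divided into $q+1$ blocks, with known proportions $w_k$ within each block. Let $\bar\tau_k$ be the true probability of the block containing cell $k$. The covariance of the block total with $H(X_k)$ is $(1-\bar\tau_k)\{1-(1-\tau_k)^n\}$. Hence

$$B_H+2q=2\sum_{k=1}^Kw_k(1-\bar\tau_k)(1-\tau_k)^n .\tag{4.1}$$

Second, consider the independence model for a two-way table with arbitrary $\tau_{ij}$ and margins $\alpha_i$ and $\beta_j$. Tilting row $i$ and column $j$ gives

$$\mathrm{cov}\{n\hat\pi_{ij},H(X_{ij})\}=\xi_{ij}\{1-(1-\tau_{ij})^n\}+(1-\alpha_i)(1-\beta_j)\tau_{ij}(1-\tau_{ij})^{n-1},\tag{4.2}$$

where $\xi_{ij}=\alpha_i+\beta_j-2\alpha_i\beta_j+(\alpha_i\beta_j-\tau_{ij})/n$. The $\xi_{ij}$ sum to $q$ whether or not independence holds. This confirms the exponentially small error directly for a nonlinear estimator.

Table 1 uses the genetics example of Ogasawara (2017), where $\boldsymbol\tau=(.6,.15,.15,.1)'$. His Model 2 equates the two middle probabilities, and Model 3 is saturated. Both are covered by (4.1).

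**Table 1.** The remaining bias $B+2q$

| Model | Statistic | $n=50$ | $n=200$ | $n=800$ |
|---|---|---|---|---|
| 2 | Likelihood ratio (AIC) | $-.240$ | $-.060$ | $-.015$ |
| 2 | $\phi_*$ | $-.040$ | $-.010$ | $-.003$ |
| 2 | Harmonic | $.0097$ | $1.3\times10^{-9}$ | $4.5\times10^{-37}$ |
| 3 | Likelihood ratio (AIC) | $-.420$ | $-.105$ | $-.026$ |
| 3 | $\phi_*$ | $-.060$ | $-.015$ | $-.004$ |
| 3 | Harmonic | $.0103$ | $1.3\times10^{-9}$ | $4.5\times10^{-37}$ |

Note. Each statistic is compared with its own risk. The harmonic values are exact to the digits shown. The others are $n^{-1}b_\Delta$ from (A.11).

## 5. Discussion

The HIC needs one fit per model and no estimated correction. Its target is the reversed risk (2.5), which differs from the predictive risk of the AIC. Our results concern bias only, and do not imply that the HIC selects a true model more often.

The proof of Theorem 1 gives $c=1/21000$, which was not optimized. For non-decomposable models, the best exponent remains open. The bounds are also uninformative for sparse tables, where (4.1) shows that the remaining bias need not be small.

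## Appendix

### A1. Proofs of Theorems 1 and 3

Label the cells so that $m=n\tau_K$, and assume $m\ge1$. Then $K\le n$ and $\tau_K\ge1/n$. The bounds for $\mathrm E(\mathrm{HIC})-R$ follow from those for $B_H$ by (2.4).

Put $s_k=H(X_k)-H(n)-\ln\tau_k$. Then $\mathrm Es_k=\epsilon_k$ and $|s_k-s_K|\le1+2\ln n$. Since $B_H=-2\sum_k\mathrm E\{n\hat\pi_k(s_k-\epsilon_k)\}$ and $\sum_k\hat\pi_k=1$,

$$\Big|B_H+2\sum_{k<K}\mathrm E\{n\hat\pi_k(s_k-s_K)\}\Big|\le2ne^{-m}.\tag{A.1}$$

Fix $k<K$ and condition on all counts except $X_k$ and $X_K$. Then $X_K$ is binomial with index $N=X_k+X_K$, probability $\rho=\tau_K/(\tau_k+\tau_K)\le1/2$ and mean $\nu=N\rho$. Its probability function extends to the entire function

$$f(w)=\frac{N!\,\rho^w(1-\rho)^{N-w}}{\Gamma(w+1)\Gamma(N-w+1)},\qquad\text{with}\quad\frac{f'(X_K)}{f(X_K)}=s_k-s_K .$$

Let $\mathbf p(w)$ be $\mathbf p$ with $(X_k,X_K)$ replaced by $(N-w,w)$, and put $F(w)=n\hat\pi_k\{\mathbf p(w)\}$. Wherever $F$ is differentiable, $F'=-D_k$, so that

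$$n\hat\pi_k(s_k-s_K)-D_k=(Ff)'(X_K)/f(X_K).\tag{A.2}$$

The conditional mean of (A.2) is a sum of values of $(Ff)'$ at integers. We bound it by a contour integral, as is done for the trapezoidal rule (see Trefethen & Weideman, 2014). Write $w=x+iy$. A plain $\pi$ is the circular constant. We use Chernoff's bound

$$\Pr(|Z-\mathrm EZ|\ge\delta\,\mathrm EZ)\le2\exp(-\delta^2\mathrm EZ/3)$$

for a binomial $Z$ and $0<\delta\le1$.

**Lemma 1.** *(a) Let $3\le L\le\nu/2$. Let $F$ be holomorphic near the square $|x-\nu|\le L$, $|y|\le L$, with $|F|\le M$ on it. If $x_-$ and $x_+$ are the smallest and largest half-integers in $[\nu-L,\nu+L]$, then*

$$\Big|\sum_{x_-<j<x_+}(Ff)'(j)\Big|\lesssim Me^{-L^2/(12\nu)} .$$

*(b) Let $F$ be holomorphic near the strip $-1/2\le x\le N+1/2$, with $|F|\le Me^{|y|}$ on it. Then*

$$\Big|\sum_{j=0}^N(Ff)'(j)\Big|\lesssim M\rho^{-1/2}(1-\rho)^N .$$

Proof. Take a rectangle whose vertical sides pass through half-integers. By the residue theorem, the sum of $(Ff)'(j)$ over the enclosed integers is

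$$\frac1{2\pi i}\oint F(w)f(w)\frac{\pi^2}{\sin^2\pi w}\,dw.\tag{A.3}$$

On the vertical sides, $|\sin\pi w|=\cosh\pi y$.

(a) Use the rectangle $[x_-,x_+]\times[-L,L]$, on which $x$ and $N-x$ are at least $\nu/2$. The product formula

$$\Big|\frac{\Gamma(x+1)}{\Gamma(x+1+iy)}\Big|^2=\prod_{j\ge1}\Big\{1+\frac{y^2}{(x+j)^2}\Big\}\le e^{y^2/x}$$

gives $|f(w)|\le f(x)e^{2y^2/\nu}\le f(x)e^{|y|}$. With $\psi$ the digamma function,

$$f'(x)/f(x)=\{\psi(N-x+1)-\ln(N-\nu)\}-\{\psi(x+1)-\ln\nu\}.$$

Since $\ln x<\psi(x+1)<\ln(x+1)$, each brace is at most $\ln2$ in absolute value on $[x_-,x_+]$. So $f(x)$ is at most twice its value at a nearest integer in $(x_-,x_+)$. In particular $f(x)\le2$.

The integers nearest to $x_\pm$ are at distance at least $L-3/2\ge L/2$ from $\nu$. Hence $f(x_\pm)\le4e^{-L^2/(12\nu)}$ by Chernoff's bound, and the vertical sides contribute $\lesssim Me^{-L^2/(12\nu)}$. The horizontal sides contribute $\lesssim MLe^L/\sinh^2\pi L\lesssim Me^{-L}$, and $L\ge L^2/\nu$.

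(b) The reflection formula gives

$$f(w)=\frac{N!\,\rho^w(1-\rho)^{N-w}\sin\pi w}{\pi w(1-w)\cdots(N-w)} .$$

The integrand of (A.3) is $O(e^{(1-\pi)|y|})$ in the strip, so the horizontal sides can be sent to infinity. On both boundary lines,

$$|w(1-w)\cdots(N-w)|\ge\prod_{j=0}^N(j+1/2)\ge N!/2 .$$

On the same lines, $|\rho^w(1-\rho)^{N-w}|\le\rho^{-1/2}(1-\rho)^N$, because $\rho\le1/2$. Integration of $e^{|y|}/\cosh\pi y$ gives the result. Q.E.D.

Let $V$ be the space of complex $K$-vectors whose elements sum to zero, and let $\mathbf e_k$ be the $k$-th unit vector.

**Lemma 2.** *Let $\|\cdot\|$ be a seminorm on $V$, and $U=\{\mathbf p\in\boldsymbol\tau+V:\|\mathbf p-\boldsymbol\tau\|<1\}$. Let $\hat{\boldsymbol\pi}$ take values in the simplex. Suppose that it agrees, at the sample points in $U$, with a holomorphic map on $U$ whose elements are bounded by 2. Suppose also that*

$$3\le L\le m/4\quad\text{and}\quad\|\mathbf e_k-\mathbf e_K\|\le n/(8L)\quad(k<K).$$

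*Define $D_k$ from the holomorphic map when $\|\mathbf p-\boldsymbol\tau\|\le1/2$, and as zero otherwise. Then*

$$\Big|B_H+2\,\mathrm E\sum_{k<K}D_k\Big|\lesssim n^3\big\{\Pr(\|\mathbf p-\boldsymbol\tau\|>1/8)+e^{-L^2/(18m)}\big\}.\tag{A.4}$$

Proof. Fix $k$, and let $Y$ be the left side of (A.2). Cauchy's estimate on a disc of radius $L$ gives $|D_k|\le n$. Hence $|Y|\lesssim n^2$.

Let $\mathcal G$ be the event that $|\nu-m|\le m/2$ and $\|\mathbf p(\nu)-\boldsymbol\tau\|\le1/4$. It is determined by the conditioning counts. On $\mathcal G$ we have $L\le\nu/2$, and in the square of Lemma 1(a),

$$\|\mathbf p(w)-\boldsymbol\tau\|\le1/4+\sqrt2/8<1/2 .$$

That lemma, with $M=2n$ and $\nu\le3m/2$, gives

$$|\mathrm E(Y;\ \mathcal G,\ x_-<X_K<x_+)|\lesssim ne^{-L^2/(18m)} .$$

The event in this expectation occurs whenever the following three conditions hold:

$$|\nu-m|\le m/2,\qquad|X_K-\nu|<L/2,\qquad\|\mathbf p-\boldsymbol\tau\|\le1/8 .$$

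Since $\mathrm E\nu=m$ and $\mathrm EN\ge2m$, Chernoff's bound for $N$ shows that the first fails with probability at most $2e^{-m/6}$. Given the first, the second fails with probability at most $2e^{-L^2/(18m)}$. Summing over $k$ and using (A.1) gives (A.4). Q.E.D.

For Theorem 3, choose $\delta>0$ so small that $\hat{\boldsymbol\pi}$ has a holomorphic extension, bounded by 2, within Euclidean distance $\delta$ of $\boldsymbol\tau$. Use Lemma 2 with the Euclidean norm divided by $\delta$ and $L=\min(m/4,n\delta/12)$. The right side of (A.4) is exponentially small in $n$. So is the error from the definition of $\hat q$ away from $\boldsymbol\tau$. This proves Theorem 3.

For Theorem 1, put $\sigma=\tau_K/\kappa\le\min_k\pi_{0k}$ and $L=m/(34\kappa)$. If $L<3$, then $m/\kappa^2<102$, and (2.6) follows from $|B_H|\le2nH(n)$. So assume $L\ge3$.

Let $\mathcal L$ be the column space of $(\mathbf 1,\mathbf A)$. Let $\mathbf P$ be the orthogonal projection onto $\mathcal L$ in the inner product with weights $\pi_{0k}$. Both are extended to complex vectors, and operations on vectors are elementwise. Define

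$$|\boldsymbol\eta|_*=\Big(\sum_k\pi_{0k}|\eta_k|^2/\sigma\Big)^{1/2}\ge\max_k|\eta_k|,\qquad\|\mathbf v\|=3\,|\mathbf P(\mathbf v/\boldsymbol\pi_0)|_* .$$

Then $\|\mathbf e_k-\mathbf e_K\|\le3\sqrt2/\sigma\le n/(8L)$. For $\mathbf p\in U$, consider the equation

$$\boldsymbol\eta=\mathbf P\{(\mathbf p-\boldsymbol\tau)/\boldsymbol\pi_0\}-\mathbf P(e^{\boldsymbol\eta}-\mathbf 1-\boldsymbol\eta).\tag{A.5}$$

On the ball $|\boldsymbol\eta|_*\le1/2$, we have $|e^{\eta_k}-1-\eta_k|\le|\eta_k|/3$. So the right side has norm at most $1/3+1/6$, and its Lipschitz constant is at most $e^{1/2}-1<1$. The iterates from $\mathbf 0$ converge uniformly on $U$ to a holomorphic solution $\boldsymbol\eta(\mathbf p)\in\mathcal L$, which is real for real $\mathbf p$.

Since $\mathbf P\{(\boldsymbol\tau-\boldsymbol\pi_0)/\boldsymbol\pi_0\}=\mathbf 0$, equation (A.5) says that

$$(\mathbf 1,\mathbf A)'(\boldsymbol\pi_0e^{\boldsymbol\eta}-\mathbf p)=\mathbf 0 .$$

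Thus $\boldsymbol\pi_0e^{\boldsymbol\eta}$ extends the MLE to $U$, with elements bounded by $e^{1/2}<2$.

Put $\boldsymbol\Delta=\partial\boldsymbol\pi/\partial\boldsymbol\theta'$ at the estimate. Differentiating $\mathbf A'\hat{\boldsymbol\pi}=\mathbf A'\mathbf p$ gives the Jacobian $\boldsymbol\Delta(\mathbf A'\boldsymbol\Delta)^{-1}\mathbf A'$. This is a projection of rank $q$ with range in $V$. Hence, whether or not the model is true,

$$\sum_{k<K}D_k=q\quad\text{wherever the MLE lies in the model.}\tag{A.6}$$

It remains to bound the probability in (A.4). The vector $\mathbf P\{(\mathbf p-\boldsymbol\tau)/\boldsymbol\pi_0\}$ lies in the $q$-dimensional real subspace of $\mathcal L$ orthogonal to $\mathbf 1$. The unit sphere of this subspace, in the weighted inner product, has a $1/2$-net of at most $5^q$ points. If $\|\mathbf p-\boldsymbol\tau\|>1/8$, then $\mathbf a'(\mathbf p-\boldsymbol\tau)>\sqrt\sigma/48$ for some $\mathbf a$ in the net.

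The last quantity is a mean of $n$ independent centered variables. They have variance at most $\kappa$ and absolute value at most $2/\sqrt\sigma$. Bernstein's inequality gives

$$\Pr(\|\mathbf p-\boldsymbol\tau\|>1/8)\le5^q\exp\Big\{-\frac{n\sigma}{48^2(2\kappa+1/36)}\Big\}\le5^qe^{-m/(4672\kappa^2)} .$$

Finally, $L^2/(18m)=m/(20808\kappa^2)$. Lemma 2 and (A.6) give (2.6).

### A2. Proof of Theorem 2

Let $C_1,\dots,C_t$ be the cliques in a perfect order, and let $S_i=C_i\cap(C_1\cup\dots\cup C_{i-1})$. Each clique adds a variable with at least two levels, so $2^t\le K$. When all counts are positive,

$$n\hat\pi_k=n\prod_{i=1}^t\frac{X_{C_i}(k)}{X_{S_i}(k)},\tag{A.7}$$

where $X_S(k)$ is the total count of the cells agreeing with cell $k$ on the variables in $S$ (Lauritzen, 1996, Section 4.4).

Condition as in A1, and define $F(w)$ by (A.7). Write $\zeta=N-w$ for the count in cell $k$. A marginal total contains $N$ if cells $k$ and $K$ agree on its variables, and contains $\zeta$ otherwise. Since $S_i\subset C_i$, each factor of (A.7) has one of the forms

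$$\frac{\zeta+u}{\zeta+v},\qquad\frac{\zeta+u}{N+v},\qquad\frac{N+u}{N+v},$$

with integers $0\le u\le v$. The first is read as 1 when $v=0$.

Suppose $N\ge t$. In the strip of Lemma 1(b), the first and third forms are holomorphic and bounded by 1. The second is bounded by $1+(1/2+|y|)/N$. Hence $|F(w)|\le ne^{1/2+|y|}$.

Let $Y$ be the right side of (A.2) if $N\ge t$, and zero otherwise. We have $\rho\ge1/n$ and $\mathrm E(1-\rho)^N=\Pr(X_K=0)\le e^{-m}$. So Lemma 1(b) gives

$$|\mathrm EY|\lesssim n^{3/2}e^{-m}.\tag{A.8}$$

Set $D_k=0$ when some cell is empty. Logarithmic differentiation of (A.7) gives $|D_k|\le2tn$, so the left side of (A.2) is $\lesssim n\ln n$ in absolute value. The same holds for $Y$, by Cauchy's estimate on a disc of radius $1/2$. The two are equal unless a cell is empty or $N<t$. This event has probability at most

$$Ke^{-m}+2^t\,\mathrm E2^{-N}\le2Ke^{-m}.$$

Summing over $k$, and using (A.1), (A.6), (A.8) and $q<K\le n$, gives (2.7).

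For the saturated model, (4.1) gives $B_H+2q\ge2(1-m/n)^{n+1}$. When $m=\sqrt n$, this is of order $e^{-m}$, which proves the last assertion.

### A3. Proofs of Theorem 4 and Corollary 1

For smooth $g$, a Taylor expansion shows that $2n\sum_kg(p_k,\pi_k)$ has bias $b(g)+O(n^{-1})$, where

$$b(g)=2\sum_kg_{xy}(\tau_k,\pi_{0k})\lim_{n\to\infty}n\,\mathrm{cov}(p_k,\hat\pi_k).\tag{A.9}$$

Let $C^{[s]}$ be (3.1) with $d_j=-yh_j(x)$ for $j\le s$ and no other terms. The harmonic statistic differs from $C^{[s]}$ by a function of $\boldsymbol\pi$, the term with $j=s+1$, and a uniform remainder $O(n^{-s-1})$. By Theorem 1 and (A.9),

$$\text{the bias of }C^{[s]}\text{ is }-2q+O(n^{-s-1}).\tag{A.10}$$

Under (iii), $C$ equals $\sum_ic_in^{-i}C^{[r-i]}$ plus terms without bias. So (iii) implies (ii), which clearly implies (i).

Assume (i), and suppose that (3.2) holds for $j<s$, where $0\le s\le r$. Put $g=d_s+y\sum_{i<s}c_ih_{s-i}(x)$. Subtracting $\sum_{i<s}c_in^{-i}C^{[s-i]}$ from $C$ and using (A.10), we obtain

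$$B=-2q\sum_{i<s}c_in^{-i}+n^{-s}b(g)+O(n^{-s-1}).$$

Hence $b(g)$ has a common value, say $-2\bar\omega(\boldsymbol\tau)$, for all one-parameter models.

Take any positive probability vector $\boldsymbol\pi_0$, and let $W=\{\mathbf a:\mathbf a'\boldsymbol\tau=\mathbf a'\boldsymbol\pi_0=0\}$. For $\mathbf a\in W$ with $\sum_k\pi_{0k}a_k^2=1$, the model $\pi_k\propto\pi_{0k}e^{\theta a_k}$ has $\hat{\boldsymbol\pi}(\boldsymbol\tau)=\boldsymbol\pi_0$. To first order, $\hat\pi_k-\pi_{0k}=\pi_{0k}a_k\mathbf a'(\mathbf p-\boldsymbol\tau)$. So the limit in (A.9) is $\tau_k\pi_{0k}a_k^2$. With $\omega(x,y)=-xg_{xy}(x,y)$, it follows that

$$\sum_k\{\omega(\tau_k,\pi_{0k})-\bar\omega(\boldsymbol\tau)\}\pi_{0k}a_k^2=0\quad\text{for all }\mathbf a\in W .$$

Suppose that the ratios $\tau_k/\pi_{0k}$ are distinct. Then any $K-2$ coordinates of $\mathbf a\in W$ can be chosen freely. If exactly $l\ge1$ of the braces were nonzero, a nondegenerate quadratic form in $l$ variables would vanish on a subspace of dimension $\min(l,K-2)$. Such a subspace has dimension at most $l/2$, which is impossible for $K\ge5$.

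All the braces are therefore zero. By continuity, $\omega(\tau_k,\pi_{0k})=\bar\omega(\boldsymbol\tau)$ for all $k$, $\boldsymbol\tau$ and $\boldsymbol\pi_0$. Thus $\omega$ does not depend on $y$, and it has the same value at $x$ and $x'$ whenever $x+x'<1$. So it is a constant $c_s$. Integration gives $g=-c_sy\ln x+u_s(x)+v_s(y)$, which is (3.2) for $j=s$. This proves Theorem 4.

For $d_0=y\phi(x/y)$, we have $\omega=(x/y)^2\phi''(x/y)$. This is constant only when $\phi(x)+\ln x$ is affine, which gives $GM^2$ and $c_0=1$. Then (3.2) with $d_1=0$ would require $y\{1/(2x)+c_1\ln x\}$ to have zero mixed derivative, which is impossible. This proves Corollary 1.

### A4. Proof of Theorem 5

Here $\boldsymbol\pi_0=\boldsymbol\tau$. Write $\phi_3=\phi^{(3)}(1)$ and $\phi_4=\phi^{(4)}(1)$. Define $G_{kl}$ by $(\mathbf{Py})_k=\sum_l\tau_l(1+G_{kl})y_l$, and put $g_k=G_{kk}$. Then $\sum_l\tau_lG_{kl}=0$ and $\sum_k\tau_kg_k=\sum_{k,l}\tau_k\tau_lG_{kl}^2=q$. Put

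$$T_1=\sum_kg_k,\quad T_2=\sum_k\tau_kg_k^2,\quad T_3=\sum_{k,l}\tau_k\tau_lG_{kl}^3,\quad T_4=\sum_{k,l}\tau_k\tau_lg_kG_{kl}g_l .$$

We first show that

$$b_\Delta=-q-(\phi_4-5)(T_1-q)-(\phi_3+2)(3T_1-T_2+T_3+T_4+q^2-2q).\tag{A.11}$$

Let $\mathbf z=\mathbf p/\boldsymbol\tau-\mathbf 1$, $\mathbf u=\hat{\boldsymbol\pi}/\boldsymbol\tau-\mathbf 1$ and $\mathbf x=\mathbf{Pz}$. By (A.5), $\mathbf u=\mathbf x+\frac12(\mathbf x^2-\mathbf{Px}^2)$ up to third-order terms. The multinomial moments give

$$n\mathrm Ez_k^2=v_k\equiv1/\tau_k-1,\qquad n\mathrm Ez_kx_l=n\mathrm Ex_kx_l=G_{kl},$$

$$n^2\mathrm Ez_k^2x_k=g_k/\tau_k-2g_k,\qquad n^2\mathrm Ez_kx_k^2=g_k^2-g_k .$$

Fourth moments have their normal values to leading order.

Apart from a function of $\boldsymbol\pi$, we have $GM^2=C^{[1]}+\sum_k\pi_k/p_k$. So (A.9) and (A.10) give $b_\Delta=-T_1$ for $GM^2$. The $\phi$-divergence statistic minus $GM^2$ is

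$$n\sum_k\tau_k\Big\{\frac{\phi_3+2}3(z_k-u_k)^3(1-2u_k)+\frac{\phi_4-6}{12}(z_k-u_k)^4\Big\},$$

up to terms of degree five or more, whose bias is $O(n^{-2})$. The bias of a monomial $z_k^iu_k^j$ is $\mathrm{cov}(z_k^i,u_k^j)$.

The second term in the braces contributes to $b_\Delta$ the amount

$$\frac{\phi_4-6}4\sum_k\tau_k\{(v_k-g_k)^2-(v_k+g_k)^2\}=-(\phi_4-6)(T_1-q).$$

In the first term, the mixed monomials are $-3z^2u+3zu^2-2z^3u+6z^2u^2-6zu^3$. To leading order,

$$n^2\sum_k\tau_k\mathrm{cov}(z_k^2,u_k)=(T_1-2q)+(T_2-q-T_3),$$

$$n^2\sum_k\tau_k\mathrm{cov}(z_k,u_k^2)=(T_2-q)+(T_2-q^2-T_4)+2(T_2-q-T_3).$$

The three quartic monomials, with their coefficients, give $-6(T_1-q)-6T_2$. So the first term contributes $-(\phi_3+2)(3T_1-T_2+T_3+T_4+q^2-2q)$. Adding the three contributions proves (A.11). In particular, (3.4) implies $b_\Delta=-q$ and hence (3.3).

Conversely, in the saturated model, $T_1-q=T_2=\sum_k1/\tau_k-2K+1$, $T_3=T_2-q$ and $T_4=T_2-q^2$. Thus

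$$b_\Delta(\text{saturated model})=-(K-1)-(\phi_4+4\phi_3+3)\Big(\sum_k\frac1{\tau_k}-2K+1\Big).\tag{A.12}$$

This differs from Equation (3.1) of Ogasawara (2017), where a product of variances was not subtracted from a fourth moment. Errata to the published version were issued by Ogasawara (2019), and no priority is claimed for this correction.

Now take $\tau_1=1/2$ and the model $\pi_k\propto\tau_ke^{\theta a_k}$, with $a_1=1$ and $a_k=-1$ for $k\ge2$. Then $G_{kl}=a_ka_l$, $T_1=K$, $T_2=1$ and $T_3=T_4=0$. Hence

$$b_\Delta=-1-(\phi_4-5)(K-1)-(\phi_3+2)(3K-2).$$

This does not depend on $\tau_2,\dots,\tau_K$, whereas $\sum_k1/\tau_k$ does. So (3.3) and (A.12) force $\phi_4+4\phi_3+3=0$. Equation (3.3) then reads $(\phi_3+2)(K-2)=0$, which gives (3.4).

## References

Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In B. N. Petrov & F. Csáki (Eds.), *Second international symposium on information theory* (pp. 267-281). Budapest: Akadémiai Kiadó.

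Barndorff-Nielsen, O. (1978). *Information and exponential families in statistical theory*. Chichester: Wiley.

Bigot, J., & Deledalle, C. (2020). Low-rank matrix denoising for count data using unbiased Kullback-Leibler risk estimation. arXiv:2001.10391.

Deledalle, C.-A. (2017). Estimation of Kullback-Leibler losses for noisy recovery problems within the exponential family. *Electronic Journal of Statistics, 11*, 3141-3164.

Hannig, J., & Lee, T. C. M. (2006). On Poisson signal estimation under Kullback-Leibler discrepancy and squared risk. *Journal of Statistical Planning and Inference, 136*, 882-908.

Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation. *The Annals of Statistics, 6*, 473-484.

Imori, S., Yanagihara, H., & Wakaki, H. (2014). Simple formula for calculating bias-corrected AIC in generalized linear models. *Scandinavian Journal of Statistics, 41*, 535-555.

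Lauritzen, S. L. (1996). *Graphical models*. Oxford: Clarendon Press.

Mallows, C. L. (1973). Some comments on $C_P$. *Technometrics, 15*, 661-675.

Mesner, O. C. (2025). The harmonic entropy estimator: Minimax optimality and semiparametric efficiency for infinite alphabets. arXiv:2505.20153.

Ogasawara, H. (2017). *A family of the information criteria using the phi-divergence for categorical data* (Discussion Paper No. 188). Otaru University of Commerce.

Ogasawara, H. (2018). A family of the information criteria using the phi-divergence for categorical data. *Computational Statistics and Data Analysis, 124*, 87-103.

Ogasawara, H. (2019). *Errata for the paper "A family of the information criteria using the phi-divergence for categorical data" and its supplement*. Unpublished document, Otaru University of Commerce.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics, 9*, 1135-1151.

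Sugiura, N. (1978). Further analysis of the data by Akaike's information criterion and the finite corrections. *Communications in Statistics – Theory and Methods, 7*, 13-26.

Takeuchi, K. (1976). Distributions of information statistics and criteria of the goodness of models. *Mathematical Science, 153*, 12-18. (in Japanese)

Trefethen, L. N., & Weideman, J. A. C. (2014). The exponentially convergent trapezoidal rule. *SIAM Review, 56*, 385-458.
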